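\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rest}{rest}

\begin{document}

\title{Closed-loop $\alpha$-Potential Stochastic Differential Games\\ via a Weighted Gronwall Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the estimate of Li and Zhang \cite{LZ} for the asymmetry of second-order cost derivatives in closed-loop $N$-player stochastic differential games. The model is theirs: states are scalar, the control enters the drift and the diffusion additively, coefficients and policies obey mean-field derivative bounds, and costs have bounded second derivatives. We assume third moments of the initial states, where they use fourth moments. One weighted Gronwall inequality replaces their adjoint equations, their six moment lemmas and their case analysis, and it gives better powers of $N$. Their inequality follows, with an explicit dependence of its constant on a ratio of coupling constants; an example shows that this dependence is unavoidable. For uniformly bounded policy classes and costs of mean-field type, we deduce that the potential approximation error $\alpha$ is bounded uniformly in $N$, and we exhibit one such game in which it cannot tend to zero.
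\end{abstract}

\tableofcontents

\section{Introduction}\label{sect1}

\paragraph{Potential games.}
A game is a potential game, in the sense of Monderer and Shapley (1996, \cite{MS}), if one function of the strategy profile records the gain of every unilateral deviation. Minimizers of that function are Nash equilibria. For smooth costs, a potential exists exactly when, for each pair of players, their two costs have the same mixed derivative in their two strategies. Dynamic games rarely have this symmetry.

\paragraph{$\alpha$-potential games.}
An $\alpha$-potential function records every unilateral gain up to an error $\alpha$, and its minimizers are $\alpha$-Nash equilibria ($\alpha$-NE). The notion was introduced for Markov games by Guo, Li, Maheshwari, Sastry and Wu (2023, \cite{GLMSW}). It was extended to general dynamic games by Guo, Xinyu Li and Y.~Zhang (2024, \cite{GLZ1}).

\paragraph{$\alpha$-NE and estimation of $\alpha$.}
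Let $V_i$ be the cost of player $i$. It is shown in \cite{GLZ1} that $\alpha$ is controlled by the sum over $j$ of the absolute values of the asymmetries
\begin{equation}\label{asym}
A_{ij}=\frac{\delta^2V_i}{\delta\phi_i\delta\phi_j}(\phi;\phi_i',\phi_j'')
-\frac{\delta^2V_j}{\delta\phi_j\delta\phi_i}(\phi;\phi_j'',\phi_i').
\end{equation}
For stochastic differential games (SDGs) whose noise coefficient depends on neither state nor control, the same paper estimates $A_{ij}$ through the first- and second-order sensitivity processes of the state. The resulting bound has terms of orders $1$, $N^{-1}$ and $N^{-2}$. To reach controlled diffusions, Guo, Xun Li and L.~Zhang (2025, \cite{GLZ2}) turned to duality with backward stochastic differential equations (BSDEs), for open-loop controls.

\paragraph{Open and closed-loop control in SDGs.}
Under feedback, a deviation by one player changes the actions of all the others. The observation that this changes the order of the bound on $\alpha$ in mean-field models also goes back to \cite{GLZ1}; see the accounts in \cite{GLZ2,LZ}. Guo, Wang and Zhang (2026, \cite{GWZ}) study the large-population limit for open-loop games with decoupled states. Hao and Shi (2026, \cite{HS}) represent the cost derivatives of closed-loop linear-quadratic games.

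Nonlinear closed-loop games with controlled diffusion were treated by Xun Li and L.~Zhang (2026, \cite{LZ}). Their main result, \cite[Theorem 4.1]{LZ}, bounds $A_{ij}$ by terms of orders $1$, $N^{-1/4}$, $N^{-1/2}$, $N^{-1}$ and $N^{-2}$. Its proof uses an adjoint BSDE and six moment lemmas, and it splits $A_{ij}$ into seven parts, which are subdivided according to the indices that coincide.

\paragraph{Motivations and Contributions.}
Our purpose is to prove that estimate simply. We work in the model of \cite{LZ}, under Assumptions (A1)--(A3) below, and rely on two observations.
\begin{itemize}
\item The derivative bounds on a coefficient imply that it is controlled by one coordinate and by averages (Lemma \ref{chain}). In this form they can be used without separating index cases.
\item The drift, the diffusion and the control are coefficients of this one kind. Hence a single Gronwall inequality in a weighted maximum norm (Lemma \ref{gron}) estimates the state, the control and all their sensitivities. No backward equation is needed.
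\end{itemize}
The results are as follows.
\begin{itemize}
\item Theorem \ref{the1} bounds $A_{ij}$ by three terms, of orders $1$, $N^{-1}$ and $N^{-2}$.
\item Corollary \ref{cor} is the inequality of \cite[Theorem 4.1]{LZ}. Its constant carries a factor $1+\kappa/\lambda$, where $\kappa$ and $\lambda$ are coupling constants that involve neither $N$ nor the costs. This factor is not recorded in \cite{LZ}, but Example \ref{ex1} shows that the inequality is false without it.
\item Theorem \ref{the2} bounds $\alpha$ uniformly in $N$, for uniformly bounded policy classes and costs of mean-field type. It contains \cite[Theorem 4.2]{LZ}.
\end{itemize}
The use of forward sensitivities and the three-term shape of the bound come from \cite{GLZ1}, and the sensitivity equations of Section \ref{sect3} are those of \cite{LZ}. Gronwall estimates for variations of mean-field particle systems are also familiar; see Duerinckx \cite{D} and Haji-Ali, Hoel and Tempone \cite{HHT}. Our contribution is to reduce the whole closed-loop estimate, with controlled diffusion, to one such inequality.

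\paragraph{An introductory illustrative example.}
Let $\mathrm{d}X_{t,k}=u_{t,k}(\mathrm{d}t+\mathrm{d}W^k_t)$, and let player $k$ pay $\E\int_0^Tu_{t,k}\dd t$. With open-loop controls the players do not interact, so $\alpha=0$. With feedback, player $i$ may react to $X_{t,j}$ with strength $1/N$. This creates an asymmetry of order $1/N$ for each pair, which is the rate in Theorem \ref{the1}. Example \ref{ex2} shows that these asymmetries add up and keep $\alpha$ away from zero.

Section \ref{sect2} fixes the model, and Section \ref{sect3} computes the derivatives of the costs. The results are stated in Section \ref{sect4}, and the main estimate is proved in Section \ref{sect5}. Section \ref{sect6} concludes. The two lemmas of Section \ref{sect4} and Theorem \ref{the2} are proved in the Appendix.

\section{Preliminaries}\label{sect2}

\paragraph{Notation.}
Fix $T>0$ and $N\ge2$, and put $I_N=\{1,\dots,N\}$. A filtered probability space satisfying the usual conditions carries an $N$-dimensional $(\mathcal F_t)$-Brownian motion $W=(W^1,\dots,W^N)$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\|\cdot\|_\infty$ for the supremum of a function over all its arguments, $e_k$ for the $k$th unit vector and $\delta_{hk}$ for the Kronecker symbol. For $v,w\in\R^N$, let $vw=(v_kw_k)_k$ and
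\[
\av v=\frac1N\sum_{k=1}^N|v_k| .
\]

Let $\Pi$ be the space of Borel functions $\varphi_t(x,y)$ on $[0,T]\times\R\times\R^N$ that are $C^2$ in $(x,y)$ and satisfy, for some constants $L^\varphi,L_y^\varphi>0$ and all $k,\ell\in I_N$,
\begin{equation}\label{Pi}
\begin{gathered}
|\varphi_t(0,0)|,\ |\partial_x\varphi|,\ |\partial^2_{xx}\varphi|\le L^\varphi,\\
|\partial_{y_k}\varphi|,\ |\partial^2_{xy_k}\varphi|,\ |\partial^2_{y_ky_k}\varphi|\le\frac{L_y^\varphi}{N},
\qquad
|\partial^2_{y_ky_\ell}\varphi|\le\frac{L_y^\varphi}{N^2}\quad(k\ne\ell).
\end{gathered}
\end{equation}
For $F=(F_k)_k\in\Pi^N$, the constants $L^F$ and $L_y^F$ are the maxima of those of the components. We identify $F$ with the vector field $y\mapsto(F_{t,k}(y_k,y))_k$ on $\R^N$, and we usually omit $t$. The derivatives of this field are denoted by $DF$ and $D^2F$.

\begin{lemma}\label{chain}
Let $F\in\Pi^N$ with $L^F\le K$ and $L_y^F\le\kappa$. For all $k\in I_N$ and $y,v,w\in\R^N$,
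\begin{align}
|F_k(y)|&\le K|y_k|+\kappa\av y+K,\label{c0}\\
|DF_k(y)[v]|&\le K|v_k|+\kappa\av v,\label{c1}\\
|D^2F_k(y)[v,w]|&\le K|v_kw_k|+\kappa\big(|v_k|\av w+|w_k|\av v+\av{vw}+\av v\av w\big).\label{c2}
\end{align}
\end{lemma}

\paragraph{Proof.}
Let $\varphi$ be the $k$th component of $F$. Then $DF_k[v]=\partial_x\varphi\,v_k+\sum_\ell\partial_{y_\ell}\varphi\,v_\ell$, and
\[
D^2F_k[v,w]=\partial^2_{xx}\varphi\,v_kw_k+\sum_\ell\partial^2_{xy_\ell}\varphi\,(v_kw_\ell+w_kv_\ell)
+\sum_{h,\ell}\partial^2_{y_hy_\ell}\varphi\,v_hw_\ell .
\]
Inserting (\ref{Pi}) gives (\ref{c1}) and (\ref{c2}). Integrating (\ref{c1}) from $0$ to $y$ gives (\ref{c0}). \hfill$\Box$

\paragraph{The game.}
Player $k$ chooses a policy in a nonempty convex set $\mathcal A_k\subset\Pi$. A profile $\phi\in\Pi^N$ determines the state $X$, the control $u$ and the costs through
\begin{gather}
\mathrm{d}X_{t,k}=\big(b_k(X_t)+u_{t,k}\big)\dd t+\big(\sigma_k(X_t)+u_{t,k}\big)\dd W_t^k,
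\qquad X_0=\xi,\qquad u_t=\phi(X_t),\label{sde}\\
V_k(\phi)=\E\Big[\int_0^Tf_{t,k}(X_t,u_t)\dd t+g_k(X_T)\Big].\label{cost}
\end{gather}
We assume the following for every $k\in I_N$.
\begin{enumerate}
\item[\textbf{(A1)}] \textbf{[Dynamics]} $b_k,\sigma_k\in\Pi$.
\item[\textbf{(A2)}] \textbf{[Costs]} The functions $f_{t,k}(x,u)$ and $g_k(x)$ are Borel, and $C^2$ in $(x,u)\in\R^N\times\R^N$ with bounded second derivatives. The value and the gradient of $f_{t,k}$ at $(0,0)$ are bounded in $t$.
\item[\textbf{(A3)}] \textbf{[Initial states]} $\xi_k$ is $\mathcal F_0$-measurable and $\|\xi_k\|_3<\infty$.
\end{enumerate}
Assumptions (A1) and (A2) are those of \cite{LZ}. Assumption (A3) is weaker than what is used there, since the constant in \cite[Section 5]{LZ} depends on $\max_k\E|\xi_k|^4$.

\begin{definition}
The game is an $\alpha$-potential game if there is $\Phi:\prod_k\mathcal A_k\to\R$ such that
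\[
\big|V_i(\tilde\phi)-V_i(\phi)-\Phi(\tilde\phi)+\Phi(\phi)\big|\le\alpha
\]
for every $i$ and all $\phi,\tilde\phi\in\prod_k\mathcal A_k$ that differ only in the $i$th component.
\end{definition}

The linear derivatives in (\ref{asym}) are directional derivatives:
\[
\frac{\delta^2V}{\delta\phi_i\delta\phi_j}(\phi;\phi_i',\phi_j'')
=\partial_r\partial_sV(\phi+s\phi_i'e_i+r\phi_j''e_j)\Big|_{s=r=0}.
\]

\paragraph{Basics of SDEs with a parameter.}
We use the following classical fact; see Krylov \cite[Chapter 2, Sections 7 and 8, in particular Theorem 2.8.4]{K}. It is qualitative and says nothing about the dependence on $N$. Call a Borel function of $(t,\theta,y)\in[0,T]\times(-1,1)^2\times\R^N$ \emph{regular} if it is $C^2$ in $(\theta,y)$ and its derivatives of orders $0$, $1$ and $2$ grow at most polynomially in $y$, uniformly in $(t,\theta)$.

\begin{proposition}\label{diff}
Let $B$ and $\Sigma$ be regular, and Lipschitz in $y$ uniformly in $(t,\theta)$. Let $X^\theta$ solve
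$\mathrm{d}X_t=B(t,\theta,X_t)\dd t+\Sigma(t,\theta,X_t)\dd W_t$
with a fixed deterministic initial state, and let $2\le p<\infty$. Then $\theta\mapsto X^\theta$ is $C^2$ in the norm $\|\sup_t|\cdot|\,\|_p$, and its derivatives solve the formally differentiated equations. If $q$ is regular, then $\theta\mapsto q(t,\theta,X^\theta_t)$ is $C^2$ in $L^p([0,T]\times\Omega)$, and in $L^p(\Omega)$ for fixed $t$, with derivatives given by the chain rule.
\end{proposition}

\section{Representation of the second-order derivatives}\label{sect3}

Fix $i\ne j$, $\phi\in\Pi^N$ and $\phi_i',\phi_j''\in\Pi$. Define the following elements of $\Pi^N$:
\[
\bar b=b+\phi,\qquad\bar\sigma=\sigma+\phi,\qquad
\psi^i=\phi_i'e_i,\qquad\psi^j=\phi_j''e_j,\qquad
\phi^{s,r}=\phi+s\psi^i+r\psi^j .
\]
Any valid constants may be used for $\bar b$ and $\bar\sigma$, for instance $L_y^{\bar b}=L_y^b+L_y^\phi$. Put
\[
\kappa=\max\big\{L_y^{\bar b},L_y^{\bar\sigma},L_y^{\phi},L_y^{\phi_i'},L_y^{\phi_j''}\big\}.
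\]
Let $K\ge1$ be an upper bound for $\kappa$, $L^{\bar b}$, $L^{\bar\sigma}$, $L^\phi$, $L^{\phi_i'}$, $L^{\phi_j''}$ and $\max_k\|\xi_k\|_3$. \emph{From now on, $C$ denotes a constant that depends only on $T$ and $K$.}

We first replace $\xi$ by a point $\mathbf x=(x_1,\dots,x_N)\in\R^N$. Let $X^{s,r}$, $u^{s,r}$ and $J_k(\mathbf x;s,r)$ be the state, the control and the cost of player $k$ under $\phi^{s,r}$. Proposition \ref{diff} applies with $\theta=(s,r)$. At $s=r=0$, denote the pair $(X^{s,r},u^{s,r})$ and its derivatives $\partial_s$, $\partial_r$, $\partial_s\partial_r$ by
\[
(X,u),\qquad(Y^i,\upsilon^i),\qquad(Y^j,\upsilon^j),\qquad(Z,\omega),
\]
respectively. Then $X_0=\mathbf x$ and $Y_0^i=Y_0^j=Z_0=0$.

The drift, the vector of diffusion coefficients and the control all have the form
\[
(F+s\psi^i+r\psi^j)(X^{s,r}),
\]
with $F=\bar b$, $\bar\sigma$ and $\phi$, respectively. At $s=r=0$, this expression, its first derivatives and its mixed derivative are
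\begin{gather}
F(X),\label{d0}\\
DF(X)[Y^h]+\psi^h(X),\qquad h\in\{i,j\},\label{d1}\\
DF(X)[Z]+D^2F(X)[Y^i,Y^j]+D\psi^i(X)[Y^j]+D\psi^j(X)[Y^i].\label{d2}
\end{gather}
For $F=\bar b$ and $F=\bar\sigma$, these are the drift and diffusion coefficients of $X$, $Y^h$ and $Z$. For $F=\phi$, they are $u$, $\upsilon^h$ and $\omega$. In particular, $(Y^h,\upsilon^h)$ is linear in $\psi^h$, and $(Z,\omega)$ is bilinear in $(\psi^i,\psi^j)$.

Put $\Delta^f=f_i-f_j$ and $\Delta^g=g_i-g_j$. The chain rule gives
\begin{equation}\label{rep}
\begin{split}
\partial_s\partial_r(J_i-J_j)(\mathbf x;0,0)
={}&\E\int_0^T\Big(D^2\Delta^f\big[(Y_t^i,\upsilon_t^i),(Y_t^j,\upsilon_t^j)\big]
+D\Delta^f\big[(Z_t,\omega_t)\big]\Big)\dd t\\
&+\E\Big(D^2\Delta^g[Y_T^i,Y_T^j]+D\Delta^g[Z_T]\Big),
\end{split}
\end{equation}
where the derivatives of $\Delta^f$ are taken at $(t,X_t,u_t)$ and those of $\Delta^g$ at $X_T$.

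\section{Main results}\label{sect4}

We begin with the Gronwall inequality and its application to the processes above. Both lemmas are proved in the Appendix.

Given an $\R^N$-valued process $S$, a vector $w\in[0,\infty)^N$ and $p\in\{2,4\}$, we say that an $\R^N$-valued process $\eta$ is \emph{dominated by $(S,w)$ in $L^p$} if
\begin{equation}\label{dom}
\|\eta_{t,k}\|_p\le K\|S_{t,k}\|_p+\kappa\|\av{S_t}\|_p+w_k
\qquad\text{for all }t\in[0,T],\ k\in I_N .
\end{equation}

\begin{lemma}\label{gron}
Let $p\in\{2,4\}$ and $0\ne w\in[0,\infty)^N$. Let $S$ be an It\^o process with $\sup_t\|S_{t,k}\|_p<\infty$ and
\[
\mathrm{d}S_{t,k}=\eta^1_{t,k}\dd t+\eta^2_{t,k}\dd W_t^k,\qquad\|S_{0,k}\|_p\le w_k,\qquad k\in I_N,
\]
where $\eta^1$ and $\eta^2$ are dominated by $(S,w)$ in $L^p$. Then every process $\eta$ dominated by $(S,w)$ in $L^p$, including $S$ itself, satisfies
\[
\|\eta_{t,k}\|_p\le C\big(w_k+\kappa\av w\big)\qquad\text{for all }t\in[0,T],\ k\in I_N .
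\]
\end{lemma}

\begin{lemma}\label{sens}
Assume (A1), and define the weights
\[
m_k=1+|x_k|+\av{\mathbf x},\qquad
a_k^h=\delta_{hk}+\frac\kappa N,\qquad
c_k=\frac\kappa N\Big(\delta_{ik}+\delta_{jk}+\frac1N\Big).
\]
For all $t\in[0,T]$, $k\in I_N$ and $h\in\{i,j\}$, the processes of Section \ref{sect3} satisfy
\begin{align}
\|X_{t,k}\|_4+\|u_{t,k}\|_4&\le Cm_k,\label{s0}\\
\|Y^h_{t,k}\|_4+\|\upsilon^h_{t,k}\|_4&\le Cm_ha_k^h,\label{s1}\\
\|Z_{t,k}\|_2+\|\omega_{t,k}\|_2&\le Cm_im_jc_k.\label{s2}
\end{align}
\end{lemma}

Next we measure the difference between the two costs. Define $N\times N$ matrices by
\[
H^{xu}_{k\ell}=\|\partial^2_{x_ku_\ell}\Delta^f\|_\infty,\qquad
H^g_{k\ell}=\|\partial^2_{x_kx_\ell}\Delta^g\|_\infty,
\]
and define $H^{xx}$, $H^{ux}$, $H^{uu}$ in the same way as $H^{xu}$. Put
\begin{gather*}
H=H^{xx}+H^{xu}+H^{ux}+H^{uu}+H^g,\\
G_k=\int_0^T\big(|\partial_{x_k}\Delta^f_t(0,0)|+|\partial_{u_k}\Delta^f_t(0,0)|\big)\dd t+|\partial_{x_k}\Delta^g(0)|,
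\qquad R_k=G_k+\sum_{\ell}H_{k\ell}.
\end{gather*}
The matrix $H$ is symmetric. All these quantities depend on the pair $(i,j)$.

\begin{theorem}\label{the1}
Assume (A1)--(A3). For all $i\ne j$, $\phi\in\Pi^N$ and $\phi_i',\phi_j''\in\Pi$, the derivatives in (\ref{asym}) exist, and
\begin{equation}\label{main}
|A_{ij}|\le C\Big(H_{ij}+\frac\kappa N(R_i+R_j)+\frac\kappa{N^2}\sum_{k=1}^NR_k\Big),
\end{equation}
where $C$ depends only on $T$ and $K$.
\end{theorem}

To state the inequality of \cite{LZ} compactly, put
\begin{gather*}
\lambda=L_y^{\bar b}+3(L_y^{\bar\sigma})^2,\qquad
\nu=L_y^{\bar b}+L_y^{\bar\sigma},\qquad
\mu=\big((L^\phi)^2+(L_y^\phi)^2\big)^{1/2},\\
U_k=\sup_t|\partial_{u_k}\Delta^f_t(0,0)|+\sum_\ell\big(H^{ux}_{k\ell}+H^{uu}_{k\ell}\big),\\
\Gamma_1=|\partial_x\Delta^g(0)|^2+3\int_0^T|\partial_x\Delta^f_t(0,0)|^2\dd t
+\sum_{k,\ell}\big((H^g_{k\ell})^2+(H^{xx}_{k\ell})^2+(H^{xu}_{k\ell})^2\big).
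\end{gather*}
For a matrix $M$, write
\[
\row M=\sum_{\ell\ne j}M_{i\ell},\qquad
\col M=\sum_{k\ne i}M_{kj},\qquad
\rest M=\sum_{k\ne i,\ \ell\ne j}M_{k\ell}.
\]
The five constants of \cite[Theorem 4.1]{LZ} are then
\begin{align*}
\tilde C_0={}&H_{ij}+(1+\lambda)^{1/2}\big((L_y^{\phi_i'})^{1/2}+(L_y^{\phi_j''})^{1/2}\big)(U_i+U_j),\\
\tilde C_1={}&(1+\nu)\lambda^{1/4}(U_i+U_j),\\
\tilde C_2={}&\lambda^{1/2}\Big[(1+\nu)\sum_{k\ne i,j}U_k+\row\big(H^{xx}+H^{ux}+\mu H^{xu}+\mu H^{uu}\big)\\
&\qquad+\col\big(H^{xx}+H^{xu}+\mu H^{ux}+\mu H^{uu}\big)\Big],\\
\tilde C_3={}&\lambda\Big[\rest\big(H^{xx}+\mu H^{xu}+\mu H^{ux}+\mu^2H^{uu}\big)+\row H^g+\col H^g\Big]\\
&+\sqrt{\Gamma_1}\Big[(L^{\bar b}+L^{\bar\sigma})\lambda^2+3\nu(1+\lambda+\lambda^2)
+2\lambda\big(L^{\phi_i'}+L_y^{\phi_i'}+L^{\phi_j''}+L_y^{\phi_j''}\big)\Big],\\
\tilde C_4={}&\lambda^2\big[\rest H^g+\nu\sqrt{\Gamma_1}\big].
\end{align*}
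Here we have read the $L^\infty$ norms of \cite{LZ} as suprema over all arguments. We have also corrected two misprints: an index in $\tilde C_0$ and a missing plus sign in $\tilde C_2$.

\begin{corollary}[the estimate of Li and Zhang]\label{cor}
Under the assumptions of Theorem \ref{the1},
\begin{equation}\label{LZ}
|A_{ij}|\le C\Big(1+\frac\kappa\lambda\Big)\mathcal B,\qquad
\mathcal B=\tilde C_0+\frac{\tilde C_1}{N^{1/4}}+\frac{\tilde C_2}{N^{1/2}}+\frac{\tilde C_3}{N}+\frac{\tilde C_4}{N^2},
\end{equation}
where $C$ depends only on $T$ and $K$.
\end{corollary}

The constants in (\ref{Pi}) are strictly positive, here as in \cite{LZ}. Once they are fixed, $C(1+\kappa/\lambda)$ is independent of $N$, of $i,j$ and of the costs, so (\ref{LZ}) is the inequality of \cite[Theorem 4.1]{LZ}. The proof in \cite{LZ} describes the constant as depending only on upper bounds for the data. That description cannot be kept as $\lambda\to0$: the next example shows that the constant must grow at the rate given in (\ref{LZ}).

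\begin{example}\label{ex1}\upshape
Take $b=\sigma=\phi=0$, $\xi=0$, $f_k=0$ and $g_k(x)=x_k$, with directions $\phi_i'=y_j/N$ and $\phi_j''=1$. Under $\phi^{s,r}$ we have $X_{t,j}=r(t+W_t^j)$, so $V_j=rT$ and $V_i=srT^2/(2N)$. Hence $A_{ij}=T^2/(2N)$.

For $0<\varepsilon\le1/2$, choose $L_y^b=L_y^\sigma=L_y^\phi=\varepsilon$, $L_y^{\bar b}=L_y^{\bar\sigma}=2\varepsilon$ and $L_y^{\phi_i'}=L_y^{\phi_j''}=1$, and keep the remaining constants fixed. Then $\kappa=1$, $H=0$, $U_k=0$, $\Gamma_1=2$ and $\nu\le2\lambda$, so that $\mathcal B\le C\lambda/N$. Therefore $|A_{ij}|/\mathcal B\ge\kappa/(C\lambda)$, while $\lambda\to0$ as $\varepsilon\to0$.
\end{example}

\subsection{Mean-field type interactions}

\begin{theorem}\label{the2}
Assume (A1)--(A3). Let $0<\kappa_0\le K_0$ be such that, for every $k$, we have $\|\xi_k\|_3\le K_0$, and $L^\varphi\le K_0$ and $L_y^\varphi\le\kappa_0$ for all $\varphi\in\{b_k,\sigma_k\}\cup\mathcal A_k$. Suppose that there are $L,\tilde L\ge0$ and $\beta\ge1/2$ such that, for every pair $i\ne j$ and all $k\ne\ell$,
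\begin{equation}\label{mf}
G_k+H_{kk}\le L(\delta_{ik}+\delta_{jk})+\tilde LN^{-\beta},\qquad
H_{k\ell}\le\tilde LN^{-2\beta}.
\end{equation}
Then the game is an $\alpha$-potential game with
\begin{equation}\label{alpha}
\alpha\le C\big(\kappa_0L+\tilde L(N^{-\beta}+N^{1-2\beta})\big),
\end{equation}
where $C$ depends only on $T$ and $K_0$.
\end{theorem}

\begin{remark}\upshape
The hypotheses of \cite[Theorem 4.2]{LZ}, in which $\beta>1/2$, imply (\ref{mf}) after $L$ and $\tilde L$ are multiplied by $T+6$. The bound asserted there is an unspecified positive constant, independent of $N$, plus nonnegative terms. It therefore follows from (\ref{alpha}). The argument in \cite{LZ} estimates a single asymmetry, with a leading term of order one, whereas $\alpha$ involves a sum over the other players. The rate $1/N$ supplied by (\ref{main}) is what keeps this sum bounded.
\end{remark}

The term $\kappa_0L$ in (\ref{alpha}) cannot be dropped. We show this with the closed-path test of Monderer and Shapley \cite{MS}.

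\begin{example}\label{ex2}\upshape
Let $N=2n$, $b=\sigma=0$, $\xi=0$, $f_k=u_k$ and $g_k=0$. Let every $\mathcal A_k$ consist of the policies that satisfy (\ref{Pi}) with $L^\varphi=1$ and $L_y^\varphi=\kappa_0$, where $0<\kappa_0\le1$. Then (\ref{mf}) holds with $L=T$ and $\tilde L=0$. For $\theta\in\{0,1\}^N$, consider the profile
\[
\phi_k=\theta_k\quad(k\le n),\qquad
\phi_k=\theta_k\frac{\kappa_0}N\sum_{\ell\le n}y_\ell\quad(k>n).
\]
Its costs are $V_k=T\theta_k$ for $k\le n$, and $V_k=\theta_k\frac{\kappa_0T^2}{2N}\sum_{\ell\le n}\theta_\ell$ for $k>n$.

Start at $\theta=0$ and change one coordinate at a time. Switch on the first half, then the second half; switch off the first half, then the second half. Over these $4n$ steps, the cost increments of the deviating players add up to
\[
nT+\frac{n\kappa_0T^2}{4}-nT+0 .
\]
The path is closed, so the increments of any function $\Phi$ add up to zero. Thus every admissible $\alpha$ satisfies $\alpha\ge\kappa_0T^2/16$, for every even $N$.
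\end{example}

\section{Proof of Theorem \ref{the1} and Corollary \ref{cor}}\label{sect5}

\paragraph{Proof of Theorem \ref{the1}.}
We first estimate (\ref{rep}). The mean value theorem and (\ref{s0}) give
\[
\int_0^T\big(\|\partial_{x_k}\Delta^f_t(X_t,u_t)\|_2+\|\partial_{u_k}\Delta^f_t(X_t,u_t)\|_2\big)\dd t
+\|\partial_{x_k}\Delta^g(X_T)\|_2\le G_k+C\sum_\ell H_{k\ell}m_\ell .
\]
Apply the Cauchy--Schwarz inequality in (\ref{rep}), using (\ref{s1}) for the Hessian terms and (\ref{s2}) for the gradient terms. This yields
\begin{equation}\label{det}
|\partial_s\partial_r(J_i-J_j)(\mathbf x;0,0)|
\le Cm_im_j\Big[\sum_{k,\ell}H_{k\ell}a_k^ia_\ell^j+\sum_kc_k\Big(G_k+\sum_\ell H_{k\ell}m_\ell\Big)\Big].
\end{equation}

We now return to the random initial state. Since $\xi$ is independent of $W$, we have $V_k(\phi^{s,r})=\E J_k(\xi;s,r)$. For $|s|,|r|<1$, Lemma \ref{sens} applies with $\phi^{s,r}$ in place of $\phi$ and $3K$ in place of $K$. Together with (A2) and the chain rule, it shows that $J_k$, $\partial_sJ_k$, $\partial_rJ_k$ and $\partial_s\partial_rJ_k$ are $O(1+|\mathbf x|^3)$, uniformly in $(s,r)$. By (A3) and dominated convergence, we may differentiate under the expectation. Hence these derivatives of $V_k(\phi^{s,r})$ exist and are continuous, the order of differentiation is irrelevant, and
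\[
A_{ij}=\partial_s\partial_r(V_i-V_j)(\phi^{s,r})\big|_{s=r=0}=\E\big[\partial_s\partial_r(J_i-J_j)(\xi;0,0)\big].
\]

Put $\mathbf x=\xi$ in (\ref{det}). Then $\|m_k\|_3\le1+2K$, so H\"older's inequality gives
\[
|A_{ij}|\le C\Big[\sum_{k,\ell}H_{k\ell}a_k^ia_\ell^j+\sum_kc_kR_k\Big].
\]
Because $H$ is symmetric, the first sum equals
\[
H_{ij}+\frac\kappa N\sum_\ell(H_{i\ell}+H_{j\ell})+\frac{\kappa^2}{N^2}\sum_{k,\ell}H_{k\ell}
\le H_{ij}+K\sum_kc_kR_k .
\]
Finally, $\sum_kc_kR_k=\frac\kappa N(R_i+R_j)+\frac\kappa{N^2}\sum_kR_k$, which proves (\ref{main}). \hfill$\Box$

\paragraph{Proof of Corollary \ref{cor}.}
We only have to compare the two right-hand sides. Put $Q=R_i+R_j+\frac1N\sum_kR_k$. Since $H_{ij}\le\mathcal B$, it suffices by (\ref{main}) to show that $\lambda Q/N\le C\mathcal B$.

As $H^{xu}$ is the transpose of $H^{ux}$, the terms of $\sum_kR_k$ that contain a $u$-derivative add up to at most $(T+2)\sum_kU_k$. The remaining part of each $G_k$ is at most $C\sqrt{\Gamma_1}$. The remaining part of $H$ is the symmetric matrix $M=H^{xx}+H^g$, for which
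\[
\sum_\ell(M_{i\ell}+M_{j\ell})=2M_{ij}+\row M+\col M,\qquad
\frac1N\sum_{k,\ell}M_{k\ell}\le\Big(\sum_{k,\ell}M_{k\ell}^2\Big)^{1/2}\le\sqrt{2\Gamma_1}.
\]
Consequently,
\[
Q\le C\Big[H_{ij}+\sum_kU_k+(\row H^{xx}+\col H^{xx})+(\row H^g+\col H^g)+\sqrt{\Gamma_1}\Big].
\]
Each quantity in the bracket occurs in $\mathcal B$, with a coefficient at least as large as the one shown below it:
\[
\begin{array}{c|c|c|c|c|c}
H_{ij}&U_i+U_j&\sum_{k\ne i,j}U_k&\row H^{xx}+\col H^{xx}&\row H^g+\col H^g&\sqrt{\Gamma_1}\\[2pt]\hline
\rule{0pt}{11pt}1&(\lambda/N)^{1/4}&(\lambda/N)^{1/2}&(\lambda/N)^{1/2}&\lambda/N&\nu/N
\end{array}
\]
Since $\lambda\le3K\nu\le6K^2$, all these coefficients are at least $\lambda/(CN)$. Thus $\lambda Q/N\le C\mathcal B$. \hfill$\Box$

\section{Concluding remarks}\label{sect6}

In the model (\ref{sde})--(\ref{cost}), neither feedback nor control of the diffusion calls for a backward equation. The fractional powers of $N$ in \cite{LZ} arise from summing $p$th moments over the players, which gives $\E|Y^i_{t,k}|^p=O(1/N)$ for $k\ne i$. Taking norms before summing gives $\|Y^i_{t,k}\|_p=O(1/N)$, and it also shortens the argument.

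Lower bounds for $\alpha$ are raised as an open problem in \cite[Section 6]{LZ}. Example \ref{ex2} gives one for a particular game. We have not addressed lower bounds for general games.

\section{Appendix}\label{APP}

\subsection{Proofs of the lemmas and of Theorem \ref{the2}}

\paragraph{Proof of Lemma \ref{gron}.}
Put $\hat w_k=w_k+\kappa\av w>0$. For every $k$,
\[
\kappa\av{\hat w}=(1+\kappa)\kappa\av w\le2K\hat w_k .
\]
Consider the bounded function $\rho(t)=\max_k\|S_{t,k}\|_p/\hat w_k$. Minkowski's inequality gives $\|\av{S_t}\|_p\le\rho(t)\av{\hat w}$. So every dominated process satisfies
\begin{equation}\label{rho}
\|\eta_{t,k}\|_p\le\big(3K\rho(t)+1\big)\hat w_k .
\end{equation}
By the Burkholder--Davis--Gundy and Minkowski inequalities,
\[
\|S_{t,k}\|_p^2\le3w_k^2+C\int_0^t\big(\|\eta^1_{\tau,k}\|_p^2+\|\eta^2_{\tau,k}\|_p^2\big)\dd\tau .
\]
Insert (\ref{rho}), divide by $\hat w_k^2$ and maximize over $k$. We obtain $\rho(t)^2\le C+C\int_0^t\rho(\tau)^2\dd\tau$. Gronwall's inequality gives $\rho\le C$, and (\ref{rho}) completes the proof. \hfill$\Box$

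\paragraph{Proof of Lemma \ref{sens}.}
We apply Lemma \ref{gron} to $X$, $Y^h$ and $Z$ in turn; their moments are finite by Proposition \ref{diff}. Each time, we check domination for all three fields $F\in\{\bar b,\bar\sigma,\phi\}$ at once. The first two fields give the hypothesis of that lemma, and the third gives the bound for the control.

By (\ref{c0}), the process (\ref{d0}) is dominated by $(X,w)$ in $L^4$, with $w_k=K+|x_k|$. This proves (\ref{s0}).

By (\ref{c0}), (\ref{s0}) and $\av m\le2m_h$, we have $\|\psi^h_k(X_t)\|_4\le Cm_h\delta_{hk}$. By (\ref{c1}), the process (\ref{d1}) is therefore dominated by $(Y^h,Cm_he_h)$ in $L^4$. Since $\delta_{hk}+\kappa\av{e_h}=a_k^h$, this proves (\ref{s1}).

By (\ref{c2}), (\ref{s1}) and the H\"older and Minkowski inequalities, $\|D^2F_k(X_t)[Y_t^i,Y_t^j]\|_2$ is at most
\begin{equation}\label{src}
Cm_im_j\Big[a_k^ia_k^j+\kappa\big(a_k^i\av{a^j}+a_k^j\av{a^i}+\av{a^ia^j}+\av{a^i}\av{a^j}\big)\Big].
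\end{equation}
By (\ref{c1}) and (\ref{s1}),
\[
\|D\psi_k^i(X_t)[Y_t^j]\|_2\le Cm_j\delta_{ik}\big(a_k^j+\kappa\av{a^j}\big).
\]
This is also bounded by (\ref{src}), because $\delta_{ik}\le m_ia_k^i$. The same holds with $i$ and $j$ exchanged. Since $i\ne j$, the definitions of the weights give
\[
a_k^ia_k^j\le Kc_k,\qquad
\av{a^h}\le\frac{2K}N,\qquad
\frac\kappa Na_k^h\le Kc_k,\qquad
\av c=\frac{3\kappa}{N^2}\le3c_k .
\]
Hence (\ref{src}) is at most $Cm_im_jc_k$. By (\ref{c1}), the process (\ref{d2}) is then dominated by $(Z,Cm_im_jc)$ in $L^2$. As $c_k+\kappa\av c\le4Kc_k$, this proves (\ref{s2}). \hfill$\Box$

\paragraph{Proof of Theorem \ref{the2}.}
Put $\varepsilon_N=\tilde L(N^{-\beta}+N^{1-2\beta})$. By (\ref{mf}),
\[
H_{ij}\le\varepsilon_N/N,\qquad R_k\le L(\delta_{ik}+\delta_{jk})+\varepsilon_N .
\]
Suppose that the profile is admissible and that each direction is a difference of two admissible policies. Then Theorem \ref{the1} applies with $\kappa\le2\kappa_0$ and $K=1+2K_0$, and it gives
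\begin{equation}\label{pair}
|A_{ij}|\le\frac CN(\kappa_0L+\varepsilon_N).
\end{equation}

We construct $\Phi$ by adding cost increments along a path, as Monderer and Shapley \cite{MS} do for exact potentials. Fix an admissible profile $\phi^0$, and put
\[
\phi^{[j]}=(\phi_1,\dots,\phi_j,\phi^0_{j+1},\dots,\phi^0_N),\qquad
\Phi(\phi)=\sum_{j=1}^N\big[V_j(\phi^{[j]})-V_j(\phi^{[j-1]})\big].
\]
Telescoping $V_i$ along the same path gives
\[
V_i(\phi)-\Phi(\phi)=V_i(\phi^0)+\sum_{j\ne i}\big[(V_i-V_j)(\phi^{[j]})-(V_i-V_j)(\phi^{[j-1]})\big].
\]
Now replace $\phi_i$ by $\tilde\phi_i\in\mathcal A_i$. The terms with $j<i$ do not change. A term with $j>i$ changes by
\[
\int_0^1\!\!\int_0^1\partial_s\partial_r(V_i-V_j)
\big(\phi^{[j-1]}+s(\tilde\phi_i-\phi_i)e_i+r(\phi_j-\phi_j^0)e_j\big)\dd s\dd r ,
\]
by the continuity of the derivatives shown in Section \ref{sect5}. The profiles in this integral are admissible by convexity, so the integrand is an asymmetry to which (\ref{pair}) applies. Summing over the at most $N-1$ indices $j>i$ proves (\ref{alpha}). \hfill$\Box$

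\end{document}
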